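# Coordination in State-Dependent Networks Beyond Two Agents: A Classification of Observation Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents act repeatedly in the presence of an i.i.d. state. Some of them, the informed agents, know the whole state sequence in advance. After each stage, every agent receives a noisy signal that may depend on the state, on its own action, and on the actions of its in-neighbors in a directed graph. Larrousse, Lasaulce and Wigger gave a single-letter characterization of the implementable distributions for one informed and one uninformed agent. We determine for which graphs such a characterization exists for all finite alphabets and channels.

It exists if no uninformed agent observes an informed one, or if there is only one uninformed agent. In every other case, no algorithm can approximate the best long-run average payoff to arbitrary precision from the alphabets, channels and payoff function. This rules out finite-letter formulas with computable cardinality bounds. The obstruction is a single bystander: a third agent that observes no other agent, is observed by none, and sees only one component of the past states.

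## I. Introduction

A basic question about a distributed network is which behaviors its agents can coordinate on when their actions are their only means of communication. For two agents, one of which knows the future states, the answer is an information constraint [1], [2]. The authors of [1] expected their approach to carry over to more agents and to other observation structures. This paper determines, for their model of information, the observation graphs to which it can carry over.

The setup is the following. At each stage $t\in\{1,\dots,T\}$ nature produces a state $X_{0,t}$, i.i.d. with law $\rho_0$, and Agent $k\in\{1,\dots,K\}$ takes an action $X_{k,t}$. All alphabets are finite. A payoff function $\omega$ yields the expected average payoff
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\omega(X_{0,t},X_{1,t},\dots,X_{K,t})\Big].\tag{1}$$
Since (1) is linear in the time-averaged law of the state and the actions, the object of interest is the set of averaged laws that can be approached as $T\to\infty$.

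Gossner, Hernández and Neyman [2] found this set for two agents under perfect monitoring, and Cuff and Zhao [3] gave an information-theoretic treatment. Larrousse, Lasaulce and Bloch [4] allowed noisy, state-dependent signals, and [1] supplied the converse for an uninformed agent that does not see past states. Further two-agent cases are solved in [5], [6]. For arbitrary $K$, the problem is solved in [5] when all state information is causal.

On the negative side, Li [7] proved that network coding is undecidable. Wydaeghe [8] used $\mathrm{MIP}^*=\mathrm{RE}$ [9] to construct a Gaussian relay network with noncomputable capacity. He also reports uncomputability results of Peng for the discrete relay channel and the one-sided interference channel. These results suggest that graphs containing a relay are hard. They do not address a graph with one edge, in which all communication takes place over one point-to-point channel with state.

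We prove that one edge is enough. Add to the two agents of [1] a *bystander* that has no link to either of them and sees only a part of the past states. Its information is independent of the current and future states. Nevertheless, the optimal payoff becomes uncomputable. Every graph either contains this configuration or reduces to a solved case, which gives the classification.

The proof uses the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick [10], [11], and a standard dictatorship test [12]–[14]. The benefit of describing the state to a decoder is classical [15], [16]. The new step is a converse showing that, in a suitable network, any strategies meeting certain linear constraints define permutations of the stages that satisfy prescribed relations.

## II. Problem Formulation and Main Results

An *observation structure* consists of a directed graph on $\{1,\dots,K\}$ and a nonempty set $\mathcal I$ of informed agents. The remaining agents form the set $\mathcal U$. Let $N(k)$ be the set of in-neighbors of $k$. An *instance* specifies finite alphabets, the law $\rho_0$, and channels $\Gamma_k$. It is *rational* if all these probabilities are rational. Given the state sequence, all actions up to stage $t$ and all earlier signals, the signals of stage $t$ have law
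$$\prod_{k=1}^K\Gamma_k\big(y_{k,t}\,\big|\,x_{0,t},x_{k,t},x_{N(k),t}\big).$$
Strategies are sequences of functions
$$X_{k,t}=\sigma_{k,t}(X_0^T,Y_k^{t-1})\quad(k\in\mathcal I),\qquad X_{k,t}=\tau_{k,t}(Y_k^{t-1})\quad(k\in\mathcal U).$$

**Definition 1 (Implementability).** A law $Q$ of $(X_0,\dots,X_K)$ is *implementable* if, for every $\epsilon>0$ and all sufficiently large $T$, some strategies make $\frac1T\sum_tP_{X_{0,t}\cdots X_{K,t}}$ differ from $Q$ by at most $\epsilon$ in each entry.

Strategies can be concatenated. Hence the set $\mathcal Q$ of implementable laws is the closed convex hull of the finite-horizon averaged laws, and randomization would not enlarge it. Let $v_T(\omega)$ be the maximum of (1) over strategies, and put
$$v(\omega)=\max_{Q\in\mathcal Q}\mathbb E_Q[\omega]=\sup_Tv_T(\omega).$$

The *bystander network* has $K=3$, $\mathcal I=\{1\}$, and the single edge $1\to2$.

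**Theorem 1 (One bystander).** *For the bystander network, there is no algorithm that takes a rational instance, a rational payoff function $\omega$ and a rational number $q$, and halts if and only if $v(\omega)<q$. In particular, no algorithm approximates $v(\omega)$ to within $1$ for all rational instances and all integer-valued $\omega$.*

*This remains true for instances in which the state is uniform, Agent 1 receives no signal, Agent 3's signal is a component of the state, and Agent 2's signal is a function of the state, of Agent 1's action and of one fair coin.*

*Proof:* See Section V.

**Theorem 2 (All observation graphs).** *Fix an observation structure. In (a) and (b), let $Q$ have state marginal $\rho_0$.*

*(a) Suppose that no edge leads from $\mathcal I$ to $\mathcal U$. Then $Q$ is implementable if and only if $X_{\mathcal U}$ is independent of $X_0$.*

*(b) Suppose that $\mathcal U=\{k\}$. Then $Q$ is implementable if and only if*
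$$I(X_0;X_k)\le I(V;Y_k|X_k)-I(V;X_0|X_k)\tag{2}$$
*for some $V$ with $|\mathcal V|\le\prod_{j=0}^K|\mathcal X_j|$, where $Y_k$ is drawn from $\Gamma_k$ and $V-(X_0,\dots,X_K)-Y_k$ is a Markov chain.*

*(c) In every other case, neither of the two algorithms excluded by Theorem 1 exists for this structure.*

*In cases (a) and (b), an algorithm computes $v(\omega)$ to any prescribed precision from rational data.*

*Proof:* See Section VI.

Part (a) is elementary, and (b) is the formula of [1] with the informed agents merged. Part (c) says that these are the only structures with a general computable solution.

**Remark 1.** The alphabets are part of the algorithm's input, and every signal is allowed to depend on the state, as in [1]. Restricted families of channels may be solvable in case (c). We do not exhibit a single instance with noncomputable value, nor a fixed inapproximability gap for payoffs in $[0,1]$.

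## III. Example: The Value of a Bystander

The following example shows how Agent 3 can matter. The state is a pair $(S,W)$ of independent fair bits. Agent 3 observes $S$ and plays a bit $J$. Agent 1 plays two bits $(\tilde J,Z)$. Agent 2 observes $(\tilde J,\theta,Z\oplus\theta S)$, where $\theta$ is a fair coin, and plays a bit $\hat W$. The goal is to have $\tilde J=J$ and $\hat W=W$ at almost all stages.

The goal is met by $\tilde J_t=J_t=S_{t-1}$ and $Z_t=W_{t+2}$. After stage $t+1$, Agent 2 knows $S_t$, removes the interference from its signal of stage $t$, and learns $W_{t+2}$.

Suppose instead that Agent 3 receives no signal, so that $J^T$ is a fixed sequence. Put $U_t=Z_t\oplus\theta_tS_t$. If the goal were met, $U^T$ would carry $T-o(T)$ bits about $W^T$ given $\theta^T$. Then $H(U^T|W^T,\theta^T)=o(T)$. The same would hold with every coin reversed. The two versions of $U^T$ add up to $S^T$, so $H(S^T|W^T)=o(T)$, which is false.

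Thus the bystander's action acts as a memory of past states, which Agent 1 can read out to Agent 2. In Section V only a part of this memory can be read, and the bystander does not know which part will be needed.

## IV. Consequences for Finite-Letter Formulas and Causal Coding

By a *computable formula* we mean an algorithm that maps each rational instance to a finite probability simplex, a rational linear map on it, and finitely many non-strict inequalities, such that $\mathcal Q$ is the image of the solution set. The inequalities may be polynomial, with rational coefficients, in the probabilities and in the entropies of marginals. This covers single-letter and $n$-letter expressions such as (2), provided that $n$ and the cardinality bounds are computable.

**Corollary 1.** *In case (c) of Theorem 2:*

*(i) there is no computable formula for $\mathcal Q$;*

*(ii) no algorithm finds, from rational data and $\epsilon>0$, a horizon $T$ with $v_T(\omega)\ge v(\omega)-\epsilon$;*

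*(iii) no algorithm computes, to arbitrary precision, the gain of non-causal over causal coding. Causal coding means that informed agents know only $X_0^t$ at stage $t$.*

*Proof:* Given a formula, consider the largest of $q-\mathbb E[\omega]$ and the amounts by which the inequalities are violated. This is a computable continuous function on the simplex, and $v(\omega)<q$ exactly when its minimum is positive. A positive minimum can be detected in finite time, which proves (i). Part (ii) holds because $v_T(\omega)$ can be found by enumerating strategies. For (iii), the causal value is the value of a linear program, by Remark 2 in Section VI. ∎

## V. Proof of Theorem 1

### A. Two ingredients

A *test* consists of a finite alphabet $\Sigma$, pairs $(u_i,v_i)_{i=1}^r$ of words over $\Sigma$ with $|u_i|=|v_i|$, and a set $\mathcal A\subseteq\{0,1\}^r$. Given permutations $(\pi_s)_{s\in\Sigma}$ of a finite set $\Omega$, define $\pi_\emptyset=\mathrm{id}$ and $\pi_{ws}=\pi_w\circ\pi_s$. The *pattern* of $x\in\Omega$ is
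$$\big(\mathbf 1\{\pi_{u_i}x=\pi_{v_i}x\}\big)_{i=1}^r.$$
The test is *passable* if $\Omega$ and the permutations can be chosen so that the fraction of points with pattern in $\mathcal A$ is arbitrarily close to $1$.

**Lemma 1.** *From a Turing machine one can compute a test that is passable if and only if the machine halts.*

Appendix A deduces this from [10], [11].

For Boolean functions on $\{0,1\}^n$, let $\operatorname{dist}$ denote the probability of disagreement at a uniform point. Draw $\xi_1,\xi_2$ independently and uniformly, and put $\xi_3=\xi_1\oplus\xi_2$. Draw $(\xi_4,\xi_5,\xi_6)$ with each coordinate triple independent and uniform on the six nonconstant triples. Each $\xi_j$ is then uniform. Let $\operatorname{rej}(f)$ be the probability that
$$f(\xi_1)\oplus f(\xi_2)\oplus f(\xi_3)=1\quad\text{or}\quad f(\xi_4)=f(\xi_5)=f(\xi_6).$$

**Lemma 2** ([14, Ch. 7]). *Coordinate functions have $\operatorname{rej}=0$. Every $f$ is within distance $10\operatorname{rej}(f)$ of a coordinate function.*

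Appendix B recalls the proof.

### B. The network

Fix a test and an integer $m\ge1$. Let $\mathcal W$ be the set of nonempty prefixes of the words $u_i,v_i$.

The state contains two bits $a,b$. Agent 1's action contains bits $a^s$ for $s\in\Sigma$ and $b^w$ for $w\in\mathcal W$. We set $b^\emptyset=b$. These bits determine a *request* $e^g$ and a *selection* $d^g$ for each of the following *registers* $g$.

| Register | Request | Selection |
|---|---|---|
| $\mathsf A_s$, for $s\in\Sigma$ | $a$ | $a^s$ |
| $\mathsf B_w$, for $w\in\mathcal W$ | $b$ | $b^w$ |
| $\mathsf C_{w,s}$, for $s\in\Sigma$ and $ws\in\mathcal W$ | $a\vee b^w$ | $a^s\vee b^{ws}$ |

Number the registers $g=1,\dots,G$, with type $\mathsf C$ first. Give register $g$ the weight $\mu_g=1000^g$, and let $\mu=\sum_g\mu_g$. Let $\mu_{\mathsf C}$ be the total weight of type $\mathsf C$, and let $\mu_*$ be the least weight of any other register. Then $\mu_*\ge999\mu_{\mathsf C}$.

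The vectors $S,W,J,\tilde J,Z,\hat W$ below lie in $\mathbb F_2^{m\mu}=\prod_g\mathbb F_2^{m\mu_g}$. We write $e\cdot S=(e^gS^g)_g$.

- The state is $X_0=(S,W,a,b)$, uniformly distributed.
- Agent 1 plays $\big(\tilde J,Z,(a^s),(b^w)\big)$ and receives no signal.
- Agent 3 plays $(J,c)$, with $c\in\{0,1\}^r$, and observes $S$.
- Agent 2 plays $\hat W$ and observes, for a fresh fair coin $\theta$,
$$Y=(d,\ e,\ d\cdot\tilde J,\ \theta,\ U),\qquad U=Z+\theta\,(e\cdot S).$$

Let $\mathcal Q_m$ be the implementable set. Let $\mathcal P_m$ be the rational polytope of laws satisfying
$$\Pr[\tilde J=J,\ \hat W=W,\ c\in\mathcal A]=1,\tag{3}$$
$$\mathbb E[d^g]=\mathbb E[e^g]\quad\text{for all }g,\tag{4}$$
$$\mathbb E\big[c_i+(1-2c_i)(-1)^{b^{u_i}+b^{v_i}}\big]=0\quad\text{for all }i.\tag{5}$$

**Proposition 1.** *The test is passable if and only if $\mathcal Q_m\cap\mathcal P_m\ne\emptyset$ for every $m$.*

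### C. Achievability

Let $(\pi_s)$ be permutations of $\Omega$, and let $\ell\ge1$ bound the lengths of the words. Divide the stages into $n$ blocks of length $|\Omega|$, and write a stage as $t=(\beta,x)$, with block $\beta$ and position $x\in\Omega$. Define
$$\lambda_w(\beta,x)=(\beta-|w|,\pi_wx),$$
so that $\lambda_{ws}=\lambda_w\circ\lambda_s$. Variables indexed by a nonexistent stage are set to zero. Put $\lambda^g=\lambda_s$ for $g=\mathsf A_s$ and $g=\mathsf C_{w,s}$, and $\lambda^g=\lambda_w$ for $g=\mathsf B_w$.

At stage $t=(\beta,x)$, Agent 3 plays $J^g_t=S^g_{\lambda^gt}$, which it has already observed, and lets $c_t$ be the pattern of $x$. Agent 1 plays
$$\tilde J_t=J_t,\qquad a^s_t=a_{\lambda_st},\qquad b^w_t=b_{\lambda_wt},\qquad Z_t=W_{(\beta+\ell+1,x)}.$$
For all three types of register, $d^g_t=e^g_{\lambda^gt}$. Hence each requested component of $S$ from block $\beta$ reaches Agent 2 by the end of block $\beta+\ell$. Agent 2 then recovers $Z$ on block $\beta$, and plays $\hat W=W$ on block $\beta+\ell+1$.

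The identity $d^g_t=e^g_{\lambda^gt}$ also gives (4), up to boundary blocks. Outside the first $\ell$ blocks, the bits $b_t^{u_i}$ and $b_t^{v_i}$ are identical if $c_{t,i}=1$, and independent and fair otherwise. This gives (5).

If the test is passable, let $n$ grow and let the fraction of patterns in $\mathcal A$ tend to $1$. Any limit point of the averaged laws lies in $\mathcal Q_m\cap\mathcal P_m$.

### D. Converse

Assume that $\mathcal Q_m\cap\mathcal P_m\neq\emptyset$ for all $m$. For each $m$, choose a horizon $T=T(m)$ and strategies whose averaged law satisfies (3)–(5) to within $1/m$. Asymptotic notation refers to $m\to\infty$ with the test fixed.

From now on, a letter without a time index denotes the whole sequence. Put $\xi=(a,b)\in\{0,1\}^{2T}$. Agent 1's actions are functions of $(S,W,\xi)$, while $J$ and $c$ are functions of $S$ alone.

Write $h(\cdot)=H(\cdot)/(mT)$. Call a pair $(g,t)$ a *cell*. For a random set $\Lambda$ of cells, let $S_\Lambda$ consist of $\Lambda$ and the values $S^g_t$ on it, and define $J_\Lambda$ likewise. Put
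$$\nu(\Lambda)=\frac1T\,\mathbb E\sum_{(g,t)\in\Lambda}\mu_g.$$
A set of cells is described by $GT$ bits, so $h(\Lambda)=o(1)$. Therefore $h(S_\Lambda|W)\le\nu(\Lambda)+o(1)$. The same bound holds for the complement of $\Lambda$, and $h(S|W)=\mu$. Thus
$$h(S_\Lambda|W)=\nu(\Lambda)+o(1),\tag{6}$$
however $\Lambda$ depends on the other variables. Let $E$ and $D$ be the sets of cells with request $1$ and selection $1$, respectively.

**Step 1: Selected cells determine requested cells.** By (3) and Fano's inequality, $h(W|Y)=o(1)$ and $h(\tilde J+J)=o(1)$. Put $L=(E,J_D)$. Since $Y$ is a function of $(L,\theta,U,\tilde J+J)$,
$$h(W|L,\theta,U)=o(1).$$
On the other hand, $L$ is a function of $(S,D,E)$, so
$$h(W|L,\theta)\ge h(W|S,\theta)-h(D,E)=\mu-o(1).$$
Hence $I(W;U|L,\theta)\ge(\mu-o(1))mT$. As $h(U)\le\mu$, we obtain $h(U|W,L,\theta)=o(1)$.

Let $U'$ be obtained from $U$ by reversing every coin. The coins are uniform and independent of $(S,W,\xi)$, so also $h(U'|W,L,\theta)=o(1)$. Now $U+U'=e\cdot S$, which gives $h(S_E|W,L,\theta)=o(1)$. We may drop $\theta$ from the conditioning by independence, and $E$ at a cost of $o(1)$. Thus
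$$h(S_E|W,J_D)=o(1).\tag{7}$$

**Step 2: Selections and requests have the same joint statistics.** For fixed $(S,W)$, the selection and request of a cell are Boolean functions $d_{g,t}$ and $e_{g,t}$ of $\xi$. Call $(\xi_1,\dots,\xi_k)$, with $k\le6$, *admissible* if each $\xi_j$ is uniform given $(S,W)$. Their joint law may depend on $(S,W)$ arbitrarily. Let $D_j,E_j$ be the sets produced by $(S,W,\xi_j)$. Each pair $(D_j,E_j)$ satisfies (7).

First take $\xi_2$ to be the bitwise complement of $\xi_1$. Every request at stage $t$ dominates $a_t$ or $b_t$, so $E_1\cup E_2$ contains all cells. Then (7) gives $h(S|W,J)=o(1)$, and hence $h(J|W)=\mu-o(1)$. Consequently (6) also holds with $J$ in place of $S$. By (4) we have $\nu(D)=\nu(E)+o(1)$, so
$$h(J_D|W,S_E)=h(S_E|W,J_D)+h(J_D|W)-h(S_E|W)=o(1).\tag{8}$$

Now take any admissible tuple and any nonempty set of indices $j$. By (7) and (8), the families $(J_{D_j})_j$ and $(S_{E_j})_j$ determine each other given $W$, up to normalized entropy $o(1)$. Applying (6) to both $S$ and $J$ gives
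$$\nu\Big(\bigcup_jD_j\Big)=\nu\Big(\bigcup_jE_j\Big)+o(1).$$
Every function on $\{0,1\}^k$ is a linear combination of the constant function and the ORs of nonempty sets of variables. Thus, for each fixed $\varphi:\{0,1\}^k\to\mathbb R$,
$$\mathbb E\sum_{g,t}\mu_g\Big[\varphi\big(d_{g,t}(\xi_1),\dots,d_{g,t}(\xi_k)\big)-\varphi\big(e_{g,t}(\xi_1),\dots,e_{g,t}(\xi_k)\big)\Big]=o(T).\tag{9}$$
The error is uniform over admissible tuples, because it is bounded by a constant times the errors in (6)–(8).

**Step 3: Agent 1's bits are nearly coordinates of $\xi$.** For fixed $(S,W)$, let $\hat a^s_t$ and $\hat b^w_t$ be coordinate functions of $\xi$ nearest to $a^s_t$ and $b^w_t$. Put $\hat b_t^\emptyset=b_t$. Define $\hat d_{g,t}$ and $\hat e_{g,t}$ by substituting these functions in the table. Let
$$\delta=\frac1T\,\mathbb E\sum_{g\text{ of type }\mathsf A\text{ or }\mathsf B}\ \sum_t\operatorname{dist}(d_{g,t},\hat d_{g,t}).$$

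Apply (9) to the rejection rule of Lemma 2. Requests of types $\mathsf A$ and $\mathsf B$ are coordinates and are never rejected. These registers therefore contribute at least $\mu_*\delta T/10$ to the left side.

For type $\mathsf C$, let $\varrho\in[0,1]$ be the rejection probability of the OR of two distinct coordinates. If $\hat f$ is the OR of two coordinates, equal or not, then
$$\operatorname{rej}(\hat f)=4\varrho\big(\mathbb E_\xi\hat f-\tfrac12\big).$$
The six queries are uniform, so every Boolean $f$ satisfies
$$\big|\operatorname{rej}(f)-4\varrho(\mathbb E_\xi f-\tfrac12)\big|\le(6+4)\operatorname{dist}(f,\hat f).$$
In a register of type $\mathsf C$, the expected average distance of $d_{g,t}$ from $\hat d_{g,t}$ is at most $\delta$, and the same holds for the requests. By (4), these registers contribute at least $-20\mu_{\mathsf C}\delta T-o(T)$.

It follows that $(\mu_*/10-20\mu_{\mathsf C})\delta\le o(1)$, and so $\delta=o(1)$. Hence (9) remains true for $\hat d$ and $\hat e$.

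**Step 4: The weighted lists of selections and requests nearly agree.** Each $\hat d_{g,t}$ or $\hat e_{g,t}$ is the OR over a set $f$ of one or two coordinates. We identify it with that set. Let $n_g(f)$ count the stages with $\hat d_{g,t}=f$, and let $n'_g(f)$ count those with $\hat e_{g,t}=f$. Put
$$\Delta(f)=\sum_g\mu_g\big(n_g(f)-n'_g(f)\big).$$
These quantities depend on $(S,W)$. We claim that
$$\mathbb E\sum_f|\Delta(f)|=o(T).\tag{10}$$

Let $R,R'$ be disjoint sets of coordinates, depending on $(S,W)$. Use (9) with $\varphi$ the parity and the tuple $(\xi,\xi\oplus1_R)$. This gives
$$\mathbb E\sum_{f\cap R\ne\emptyset}\kappa(f)\Delta(f)=o(T),\tag{11}$$
where $\kappa(f)=1$ for singletons and $\kappa(f)=1/2$ for pairs. Next use the parity of the four values at $\xi$, $\xi\oplus1_R$, $\xi\oplus1_{R'}$ and $\xi\oplus1_{R\cup R'}$. It equals $1$ exactly when $f$ is a pair with one element in $R$ and the other in $R'$. So
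$$\mathbb E\sum_{f\text{ joins }R\text{ to }R'}\Delta(f)=o(T).\tag{12}$$

To deduce (10), we first remove the coordinates that are used too often. Let
$$p(R)=\sum_g\mu_g\sum_{f\cap R\ne\emptyset}n_g(f),$$
and define $p'(R)$ in the same way from $n'_g$. A request at stage $t$ can meet $R$ through $a_t$ or $b_t$, which happens at no more than $|R|$ stages per register. Otherwise the register is some $\mathsf C_{w,s}$ and the selection of $\mathsf B_w$ at stage $t$ lies in $R$, which happens at no more than $p(R)/\mu_*$ stages. Therefore
$$p'(R)\le\mu|R|+p(R)/4.\tag{13}$$
By (11), $\mathbb E\,p(R)/2\le\mathbb E\,p'(R)+o(T)$. Together with (13), this yields
$$\mathbb E\,p(R)\le4\mu\,\mathbb E|R|+o(T).$$

Take $R_0=\{i:p(\{i\})>16\mu\}$. Each $f$ has at most two elements, so $p(R_0)\ge8\mu|R_0|$. The last display then gives $\mathbb E\,p(R_0)=o(T)$, and (13) gives $\mathbb E\,p'(R_0)=o(T)$. Thus the sets $f$ meeting $R_0$ contribute $o(T)$ to (10).

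For $i\notin R_0$ we have $p(\{i\})+p'(\{i\})\le21\mu$. Form the graph on these coordinates whose edges are the pairs with $\Delta\ne0$. Its degree is at most $21\mu$. Color its vertices with $(21\mu)^2+1$ colors so that distinct vertices within distance two have different colors. The edges between any two color classes then form a matching.

Apply (12) with $R,R'$ the two sets of endpoints of the edges of this matching on which $\Delta>0$. No other pair joining $R$ to $R'$ has $\Delta\ne0$. Do the same for $\Delta<0$, and sum over the bounded number of pairs of colors. This shows that all pairs together contribute $o(T)$ to (10). Finally, apply (11) to $R=\{i:\Delta(\{i\})>0\}$ and to $R=\{i:\Delta(\{i\})<0\}$. The singletons also contribute $o(T)$, which proves (10).

**Step 5: The lists nearly agree in each register.** A request at stage $t$ contains $a_t$ or $b_t$, so $n'_g(f)\le2$. Also, $2\sum_{j<g}\mu_j\le\mu_g-1$. If $k=n_g(f)-n_g'(f)\ge1$, then
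$$\sum_{j\le g}\mu_j\big(n_j(f)-n'_j(f)\big)\ge\mu_gk-(\mu_g-1)\ge k.$$
Both $n_g$ and $n'_g$ sum to $T$. Summing over $f$ therefore gives
$$\tfrac12\|n_g-n'_g\|_1\le\|\Delta\|_1+\sum_{j>g}\mu_j\|n_j-n'_j\|_1.$$
By (10) and downward induction on $g$,
$$\mathbb E\|n_g-n'_g\|_1=o(T)\quad\text{for every }g.\tag{14}$$

**Step 6: The permutations.** Since $\delta=o(1)$, condition (5) still holds up to $o(1)$ with $\hat b^w$ in place of $b^w$. Given $(S,W)$, the bit $c_{t,i}$ is fixed. The mean of $(-1)^{\hat b_t^{u_i}+\hat b_t^{v_i}}$ is $1$ if the two coordinates coincide and $0$ otherwise. The conditional mean of the expression in (5) is thus the indicator that
$$c_{t,i}\ne\mathbf 1\{\hat b^{u_i}_t\text{ and }\hat b^{v_i}_t\text{ are the same coordinate}\}.\tag{15}$$
So the expected number of stages at which (15) occurs is $o(T)$. By (3), the same is true of the stages with $c_t\notin\mathcal A$. These counts and the norms in (14) are nonnegative. We can therefore fix one value of $(S,W)$ at which all of them are $o(T)$.

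The requests of $\mathsf A_s$ list each coordinate $a_t$ once. Hence there is a permutation $\pi_s$ of $\{1,\dots,T\}$ with $\hat a^s_t=a_{\pi_st}$ at all but $o(T)$ stages. In the same way, $\mathsf B_w$ yields a permutation $\gamma_w$ with $\hat b_t^w=b_{\gamma_wt}$ at all but $o(T)$ stages. Put $\gamma_\emptyset=\mathrm{id}$.

Up to $o(T)$ entries, the selections and the requests of $\mathsf C_{w,s}$ are the lists
$$\big(\{a_{\pi_st},b_{\gamma_{ws}t}\}\big)_t\qquad\text{and}\qquad\big(\{a_t,b_{\gamma_wt}\}\big)_t.$$
Each list has $T$ distinct entries, and they share $T-o(T)$ of them. Thus $\gamma_{ws}t=\gamma_w\pi_st$ at all but $o(T)$ stages. By induction on the length of $w$, the permutations $\gamma_w$ and $\pi_w$ agree at all but $o(T)$ stages.

Since (15) is rare, the pattern of $t$ under $(\pi_s)$ equals $c_t$ and lies in $\mathcal A$ for all but $o(T)$ stages. The test is passable, and Proposition 1 follows. ∎

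### E. Conclusion of the proof

Take the test that Lemma 1 assigns to a Turing machine. By Proposition 1, the machine runs forever if and only if $\mathcal Q_m\cap\mathcal P_m=\emptyset$ for some $m$.

Both sets are compact and convex. They are disjoint exactly when $\mathcal P_m$ is empty, or some rational payoff function $\omega$ satisfies
$$v(\omega)<\min_{Q\in\mathcal P_m}\mathbb E_Q[\omega].$$
Linear programming decides whether $\mathcal P_m$ is empty and computes the rational number on the right.

Suppose that an algorithm halted exactly when $v(\omega)<q$. Running it in parallel over all $m$ and $\omega$ would recognize the machines that never halt, which is impossible. This proves the first assertion.

An algorithm with additive error $1$ for integer payoffs would, by scaling, approximate $v(\omega)$ to any precision for rational payoffs. It would then detect $v(\omega)<q$, so it does not exist either. The instances of Section V-B have the restricted form stated in the theorem. ∎

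## VI. Proof of Theorem 2

*Part (a).* By induction on $t$, the actions $X_{\mathcal U,t}$ are functions of $X_0^{t-1}$ and of the earlier channel noises. They are thus independent of $X_{0,t}$. Since the state marginal is fixed, this independence survives averaging and limits. Conversely, a law
$$\rho_0(x_0)\,Q(x_{\mathcal U})\,Q(x_{\mathcal I}|x_0,x_{\mathcal U})$$
is a mixture of one-stage laws in which the uninformed agents play constants and the informed agents play functions of the current state. It is therefore implementable.

**Remark 2.** Under causal coding the same argument applies to every graph, so the implementable set is always the polytope in (a). This is a special case of [5].

*Part (b).* The informed agents can ignore their signals and act as one agent with action $X_{\mathcal I}$. Achievability is then [1, Theorem 1], which states that (2) characterizes implementability for one informed agent without signals and one uninformed agent.

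The converse of [1] is unaffected by signals to the informed agents, as we now check. Put $V_t=(X_{0,t+1}^T,Y_k^{t-1})$, which determines $X_{k,t}$. By independence of the states and the Csiszár sum identity,
$$\begin{aligned}\sum_tI(X_{0,t};V_t,X_{k,t})&=\sum_tI(X_{0,t};Y_k^{t-1}|X_{0,t+1}^T)\\&=\sum_tI(X_{0,t+1}^T;Y_{k,t}|Y_k^{t-1})\le\sum_tI(V_t;Y_{k,t}|X_{k,t}).\end{aligned}$$
Choose a stage uniformly at random and include its index in $V$. The averaged law then satisfies $I(X_0;V,X_k)\le I(V;Y_k|X_k)$, which is (2). The Markov chain holds because the channel is memoryless. The cardinality bound is that of [1, Theorem 1], and it makes the set defined by (2) closed.

*Computability in (a) and (b).* The numbers $\max_{T\le n}v_T(\omega)$ are computable and increase to $v(\omega)$. Both characterizations are computable formulas, so $v(\omega)<q$ can be detected as in the proof of Corollary 1(i). Together these give approximations of any precision.

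*Part (c).* There is an edge $i\to j$ with $i\in\mathcal I$ and $j\in\mathcal U$, and there is another agent $j'\in\mathcal U$. Give $i,j,j'$ the roles of Agents 1, 2 and 3 in the bystander network, with channels that ignore all other edges. Give each remaining agent a single action and a constant signal. This embeds every bystander instance without changing its value, so Theorem 1 applies. ∎

## Appendix A: Proof of Lemma 1

We use the following result, obtained by combining [10, Theorems 7.3 and 7.4] with [11, Theorem 1.1].

*From a Turing machine one can compute a finite set $\Sigma_0$, words $z_1,\dots,z_p$ in the free group on $\Sigma_0$, and a set $\mathcal A_0\subseteq\{0,1\}^p$ with the following property. Consider the supremum, over actions of the free group on finite sets, of the fraction of points $x$ with $(\mathbf 1\{z_ix=x\})_i\in\mathcal A_0$. This supremum equals $1$ if and only if the machine halts.*

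In [10] a subgroup test is a distribution over finitely many such conditions, and the corresponding supremum is its sofic value. Taking the conjunction of the conditions of positive probability does not change whether this value equals $1$.

Let $\Sigma$ consist of $\Sigma_0$, a letter $\bar s$ for each $s\in\Sigma_0$, and one more letter $\iota$. Obtain $z^+$ from $z$ by writing $\bar s$ for $s^{-1}$. Use the pairs
$$(z_i^+,\iota^{|z_i|})\ \ (i\le p),\qquad(s\iota,\iota s)\ \ (s\in\Sigma),\qquad(s\bar s,\iota\iota)\ \ (s\in\Sigma_0).$$
A pattern belongs to $\mathcal A$ if its first $p$ entries form an element of $\mathcal A_0$ and all its other entries equal $1$.

Given an action of the free group, set $\pi_\iota=\mathrm{id}$ and $\pi_{\bar s}=\pi_s^{-1}$. The accepted points are then the same in both tests.

Conversely, take a sequence of permutation families whose accepted fraction tends to $1$. Write $\approx$ for agreement outside a vanishing fraction of points. This relation is preserved by composition and inversion. We have $\pi_s\pi_\iota\approx\pi_\iota\pi_s$ and $\pi_s\pi_{\bar s}\approx\pi_\iota^2$. Define an action of the free group by $\alpha_s=\pi_\iota^{-1}\pi_s$ for $s\in\Sigma_0$. Then $\alpha_s^{-1}\approx\pi_\iota^{-1}\pi_{\bar s}$, and hence
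$$\alpha_{z_i}\approx\pi_\iota^{-|z_i|}\pi_{z_i^+}.$$
Outside a vanishing fraction of points, $\alpha_{z_i}x=x$ is therefore equivalent to $\pi_{z_i^+}x=\pi_\iota^{|z_i|}x$. So the supremum above equals $1$. ∎

## Appendix B: Proof of Lemma 2

The test combines the linearity test of [12] with the not-all-equal test, whose Fourier analysis is due to Kalai [13]. Coordinate functions pass both.

Let $\epsilon=\operatorname{rej}(f)$. We may assume $\epsilon\le1/10$, since otherwise the claim is trivial. Let $\hat F(A)$ be the Fourier coefficients of $F=(-1)^f$. The first check gives
$$1-2\epsilon\le\sum_A\hat F(A)^3\le\max_A\hat F(A).$$
So some set $A^*$ has $\hat F(A^*)\ge1-2\epsilon\ge0.8$. The second check rejects with probability
$$\frac14+\frac34\sum_A\Big(-\frac13\Big)^{|A|}\hat F(A)^2.$$
If $|A^*|\ne1$, the singletons carry squared weight at most $0.36$. This probability is then at least $\frac14-\frac34\big(0.12+\frac1{27}\big)>\frac1{10}$, a contradiction. Thus $A^*$ is a singleton, and $f$ is within distance $\epsilon$ of the corresponding coordinate. ∎
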